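# Cutting-Plane Consensus: A Counterexample and a Short Proof of a Corrected Convergence Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we revisit the correctness theorem for the cutting-plane consensus algorithm of Bürger, Notarstefano and Allgöwer. It states that all processors of a jointly strongly connected network converge to the minimal 2-norm optimizer of a distributed convex program. We show that the theorem cannot be proved at full strength, because it is false. On a static ring of four processors, with a planar problem and subgradient oracles, every query point stays at distance greater than one from the feasible set. We then give a short proof of a corrected theorem, based on a single inequality. Suppose that the feasible set has an interior point, or that the network is connected over windows of bounded length. Then the claimed conclusion holds for every run with a uniform perturbation property that the original proof takes for granted. If the processors use a fixed quadratic perturbation of the cost, this property is automatic, and they agree on a feasible point that can be made arbitrarily close to the desired optimizer. Finally, we show that no deterministic algorithm attains the original conclusion under the original hypotheses alone.

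## I. Introduction

Processors that solve an optimization problem by exchanging short messages have to discard most of the constraints they see. A convergence proof must show that discarding them does not stop the network from making progress.

For finitely many constraints, this was done by Notarstefano and Bullo [2], whose processors keep only a basis of the constraints known to them. Bürger, Notarstefano and Allgöwer [1] extended the approach to general convex sets by generating the constraints with cutting-plane oracles. Their *cutting-plane consensus* algorithm is reviewed in [3, Sec. 4.3.1] and serves as a benchmark in [4]. Its correctness is the main result of [1], Theorem 4.3, and we know of no proof other than the one given there. All references to [1] are to the arXiv version.

**This paper contributes three results.** First, we give a counterexample to [1, Theorem 4.3]. Any valid result must therefore fall short of that statement, and ours does. Second, we prove a corrected theorem. For the original algorithm it needs two additional hypotheses. For a variant with a fixed quadratic perturbation it needs only the milder one, which holds, for instance, on every static strongly connected network. The proof is self-contained. It finds one feasible cluster point, and convergence, agreement and optimality then follow together. Third, we show that changing the algorithm cannot, by itself, restore the original statement.

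**Relation to earlier convergence proofs:** Cutting planes built from subgradients go back to Kelley [5]. Topkis [6] and Eaves and Zangwill [7] gave conditions under which old cuts can be dropped. The mechanism we use is classical: for a strongly concave cost, a small change of the optimal value forces a small step. It appears in [6], in Haugazeau's projection method [8] and in the framework of Combettes [9].

We take the perturbed cost and the estimate of the cut violation from [1], and the propagation of values through the network from [1], [2]. Enlarging a set of agreeing processors one at a time is familiar from consensus theory [10], and related first-exit arguments are used for projection methods [11]. The step we add is Lemma 4.3, which keeps a group of processors in place during an arbitrarily long absence of outside messages.

**The paper is arranged in the following way.** Sections II and III fix the model and record the basic inequality. Section IV presents the algorithm and the corrected theorem. Section V contains the two negative results, and Section VI concludes. The main proofs are collected in the Appendix.

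## II. Problem Formulation and Network Model

Processor $i\in V=\{1,\dots,n\}$ holds a closed convex set $\mathcal Z_i\subset\mathbb R^d$. The common task is

$$\text{maximize } c^Tz\quad\text{subject to } z\in\mathcal Z:=\bigcap_{i=1}^n\mathcal Z_i. \tag{1}$$

We assume that (1) has an optimizer and write $z^*$ for the one of minimal norm. All norms are Euclidean.

At time $t\in\{0,1,\dots\}$ the network is a digraph $\mathcal G_c(t)=(V,E(t))$, where $(j,i)\in E(t)$ means that $j$ sends to $i$.

**Assumption 2.1 (Joint Strong Connectivity).** The digraph $\bigcup_{\tau\ge t}\mathcal G_c(\tau)$ is strongly connected for each $t$.

Call an edge *recurrent* if it is present infinitely often. There are finitely many possible edges, so Assumption 2.1 says that the recurrent edges form a strongly connected digraph.

The next assumption is not made in [1].

**Assumption 2.2 (Regularity).** At least one of the following holds:

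- (a) $\mathcal Z$ has an interior point;
- (b) for some $T$, the digraph $\bigcup_{\tau=t}^{t+T}\mathcal G_c(\tau)$ is strongly connected for each $t$.

## III. Polyhedral Approximation and Quadratic Perturbation

An *oracle* for a closed convex set $\mathcal S$ is queried at a point $q$. If $q\in\mathcal S$, it says so, and we put $s(q)=0$. Otherwise it returns a *cut*, that is, a half-space $h(q)=\{z:a(q)^Tz\le b(q)\}$ with

$$\mathcal S\subset h(q),\qquad s(q):=a(q)^Tq-b(q)>0. \tag{2}$$

**Assumption 3.1.** For each oracle, (i) $a(q)$ is bounded on bounded sets of query points, and (ii) $q_k\to\bar z$ and $s(q_k)\to0$ imply $\bar z\in\mathcal S$.

Condition (i) is written in [1] as $\|a(q)\|<\infty$, and the proof there uses it as a bound along a convergent sequence of queries. Our negative results have globally bounded normals, so they do not depend on how (i) is read.

For a finite collection $H$ of half-spaces, the calligraphic letter $\mathcal H$ denotes their intersection. For $\epsilon>0$ let

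$$J_\epsilon(z)=c^Tz-\tfrac\epsilon2\|z\|^2 .$$

We consider two rules for selecting a point $z_H\in\mathcal H$.

> **Minimal-norm rule** (the rule of [1]): $z_H$ is the point of minimal norm among the maximizers of $c^Tz$ over $\mathcal H$, when maximizers exist.
>
> **Perturbed rule:** $z_H$ is the maximizer of $J_\epsilon$ over $\mathcal H$, for one fixed $\epsilon>0$.

Under either rule, a *basis* of $H$ is an inclusion-minimal $B\subset H$ for which $z_B$ is defined and equals $z_H$. The perturbed rule keeps the message size of [1]. Indeed, $c-\epsilon z_B$ is a nonnegative combination of active normals, so $|B|\le d$ by Carathéodory's theorem.

The analysis rests on one inequality. If $p$ maximizes $J_\epsilon$ over a convex set $\mathcal C$, then

$$\tfrac\epsilon2\|w-p\|^2\le J_\epsilon(p)-J_\epsilon(w)\qquad\text{for all }w\in\mathcal C. \tag{3}$$

To see this, note that the right side minus the left side equals $-(c-\epsilon p)^T(w-p)$, which is nonnegative by optimality of $p$.

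Let $z_\epsilon$ be the maximizer of $J_\epsilon$ over $\mathcal Z$. From $J_\epsilon(z_\epsilon)\ge J_\epsilon(z^*)$ we get the standard regularization bound

$$0\le c^Tz^*-c^Tz_\epsilon\le\tfrac\epsilon2\left(\|z^*\|^2-\|z_\epsilon\|^2\right). \tag{4}$$

In particular $\|z_\epsilon\|\le\|z^*\|$, so $z_\epsilon=z^*$ whenever $z_\epsilon$ is an optimizer of (1). As $\epsilon\to0$, every cluster point of $z_\epsilon$ is an optimizer of norm at most $\|z^*\|$. Hence $z_\epsilon\to z^*$.

## IV. The Cutting-Plane Consensus Algorithm

### The Distributed Algorithm

> **Cutting-Plane Consensus [1]:** Processor $i$ starts from a finite collection $B^{[i]}(0)$ whose polyhedron contains $\mathcal Z_i$ and on which $c^Tz$ is bounded above. In round $t$:
>
> (S1) it forms $H^{[i]}_{tmp}(t)$, the union of $B^{[i]}(t)$ and all $B^{[j]}(t)$ with $(j,i)\in E(t)$;
>
> (S2) it computes the query point $z^{[i]}(t)=z_{H^{[i]}_{tmp}(t)}$ and a basis $B^{[i]}_{tmp}(t)$ of $H^{[i]}_{tmp}(t)$;
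>
> (S3) it queries the oracle of $\mathcal Z_i$ at $z^{[i]}(t)$;
>
> (S4) if a cut $h$ is returned, it lets $B^{[i]}(t+1)$ be a basis of $B^{[i]}_{tmp}(t)\cup\{h\}$, and otherwise it sets $B^{[i]}(t+1)=B^{[i]}_{tmp}(t)$.

The statement of [1, Theorem 4.3] is the following.

> **Claim (C).** Under Assumptions 2.1 and 3.1, the algorithm with the minimal-norm rule satisfies $z^{[i]}(t)\to z^*$ for all $i\in V$.

### Technical Analysis of the Algorithm

We first name the property on which the argument of [1] depends.

**Definition 4.1.** A run is *$\epsilon$-exact* if $z_B$ maximizes $J_\epsilon$ over $\mathcal B$ for all the collections $B=B^{[i]}(t)$ and $B=B^{[i]}_{tmp}(t)$.

Under the perturbed rule every run is $\epsilon$-exact by definition. For the minimal-norm rule, a theorem of Mangasarian and Meyer [12] gives the following: for each solvable linear program there is $\bar\epsilon>0$ such that its minimal-norm optimizer maximizes $J_\epsilon$ over its feasible set whenever $0<\epsilon\le\bar\epsilon$.

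The proof of [1, Lemma A.1] chooses one positive $\epsilon$ below the thresholds $\bar\epsilon$ of all programs in a run, and uses it for their bases as well. But a run can contain infinitely many programs, and the thresholds can have infimum zero. There is also a second gap: the proof of [1, Lemma 4.1] infers that a sequence converges from the fact that its increments vanish.

We make exactness an explicit hypothesis, and avoid the second inference by working with cluster points. Write

$$p^{[i]}(t):=z_{B^{[i]}(t)}$$

for the point determined by the stored collection.

**Lemma 4.2 (Local Feasibility).** Let Assumptions 2.1 and 3.1 hold. In an $\epsilon$-exact run, the sequences $p^{[i]}(t)$ and $z^{[i]}(t)$ are bounded, and:

- (i) $J_\epsilon(p^{[i]}(t))$ and $J_\epsilon(z^{[i]}(t))$ converge to one limit $\bar J$, the same for all $i$;
- (ii) $z^{[i]}(t)-p^{[i]}(t)\to0$ and $p^{[i]}(t+1)-p^{[i]}(t)\to0$, and also $p^{[j]}(t)-p^{[i]}(t)\to0$ along the times at which $(j,i)\in E(t)$;
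- (iii) every cluster point of $p^{[i]}(t)$ lies in $\mathcal Z_i$.

**Lemma 4.3 (Agreement).** If Assumption 2.2 holds in addition, the sequences $p^{[1]}(t),\dots,p^{[n]}(t)$ have a common cluster point.

These two lemmas yield the corrected theorem.

**Theorem 4.4 (Correctness).** Let Assumptions 2.1, 2.2 and 3.1 hold, and let $\epsilon>0$.

- (i) With the minimal-norm rule, every $\epsilon$-exact run satisfies $z^{[i]}(t)\to z^*$ for all $i\in V$.
- (ii) With the perturbed rule, every run satisfies $z^{[i]}(t)\to z_\epsilon$ for all $i\in V$.

The three proofs are in Appendix A. In part (ii) the limit is feasible, its cost is within $\frac\epsilon2\|z^*\|^2$ of the optimum by (4), and it tends to $z^*$ as $\epsilon\to0$.

Assumption 2.2 enters only through Lemma 4.3, and in two situations it can be omitted.

**Corollary 4.5.** Let only Assumptions 2.1 and 3.1 hold.

- (i) The conclusion of Claim (C) holds for every run in which finitely many distinct cuts occur.
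- (ii) Use the perturbed rule, and let both endpoints of each edge retain the last collection sent over that edge and include it in (S1). Then $z^{[i]}(t)\to z_\epsilon$ for all $i\in V$.

*Proof.* It suffices to check exactness and the conclusion of Lemma 4.3.

In (i), only finitely many collections occur, so the run is $\epsilon$-exact for small $\epsilon$ by the result of [12] stated above. The points $p^{[i]}(t)$ take finitely many values. By Lemma 4.2(ii) they are eventually constant and agree across recurrent edges, hence everywhere.

In (ii), the run is $\epsilon$-exact and the proof of Lemma 4.2 applies unchanged. Let $(j,i)$ be recurrent, and let $\tau\le t$ be the last time it was present. Then $\tau\to\infty$ as $t\to\infty$. Both $z^{[i]}(t)$ and $z^{[j]}(t)$ lie in $\mathcal B^{[j]}(\tau)$, so by (3) and Lemma 4.2(i) their distances to $p^{[j]}(\tau)$ tend to zero. By Lemma 4.2(ii) and connectivity, $p^{[i]}(t)-p^{[j]}(t)\to0$ for all pairs $i,j$. These bounded sequences therefore share a cluster point. ∎

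Part (i) is essentially the finite setting of [2, Theorem IV.4]. In part (ii), a processor needs memory proportional to its total number of neighbors.

## V. Failure of the Original Statement

### A Counterexample with Inequality Constraints

Let $d=2$, $z=(x,y)$ and $c=(0,1)$. Four processors communicate over the static ring $1\to2\to3\to4\to1$. Their sets are $\mathcal Z_i=\{f_i\le0\}$, where

$$
\begin{aligned}
f_1(x,y)&=\max\{y-x+1,\ y+x-2\}, & f_3(x,y)&=f_1(-x,y),\\
f_2(x,y)&=\max\Big\{\sqrt{(2+x)^2+y^2}-(2+x)+y,\ x-2\Big\}, & f_4(x,y)&=f_2(-x,y).
\end{aligned}
$$

The first term in $f_2$ is the Fischer–Burmeister function [13] of $2+x$ and $-y$. Each processor uses the subgradient oracle of [1, Sec. V]. When $f_i(q)>0$, it returns $f_i(q)+\xi^T(z-q)\le0$, where $\xi$ is the gradient of a term attaining the maximum.

For $\sigma>0$ define the half-planes

$$g^+_\sigma:\ y\le\sigma(2+x),\qquad g^-_\sigma:\ y\le\sigma(2-x),$$

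and let

$$h^+:\ y\le x-1,\qquad h^-:\ y\le-x-1 .$$

The initial collections are

$$B^{[1]}(0)=\{h^+,g_1^-\},\qquad B^{[3]}(0)=\{g_1^+,h^-\},\qquad B^{[2]}(0)=B^{[4]}(0)=\{g_1^+,g_1^-\}.$$

**Theorem 5.1 (Counterexample).** This instance satisfies Assumptions 2.1 and 3.1 and both alternatives of Assumption 2.2. Its feasible set lies in $\{y\le-1\}$, and its only optimizer is $z^*=(0,-1)$. With the minimal-norm rule, every query point of every processor has $y>0$. In particular, Claim (C) is false.

The optimizer is determined by $h^+$ and $h^-$ together. However, processor 2 always replaces $h^+$ by a cut of its own before passing on its basis, and processor 4 does the same with $h^-$. The two constraints never meet. The details are in Appendix B.

The example shows that exactness cannot be deleted from Theorem 4.4(i). It also shows that Claim (C) is not rescued by assuming a unique optimizer, or by asking only for convergence of the cost.

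### Arbitrary Algorithms

The next result shows that the error allowed in Corollary 4.5(ii) cannot be removed by a better algorithm. Consider any deterministic algorithm for a single processor. In step $m=1,2,\dots$ it queries the oracle at a point $q_m$ and then outputs an estimate $e_m$. Both may depend arbitrarily on the answers received so far.

**Proposition 5.2.** Let $d=3$ and $c=(0,1,0)$. For every such algorithm there are a nonempty polytope $\mathcal Z\subset[-1,1]^3$ and an oracle with unit normals satisfying Assumption 3.1, such that $e_m$ does not converge to an optimizer of (1).

The proof, also in Appendix B, uses a resisting oracle in the manner of Nemirovski and Yudin [14].

## VI. Discussion and Conclusions

Cutting-plane consensus with the minimal-norm rule can stay away from the feasible set forever, even on a static network and for a strictly feasible problem with a unique optimizer. Once all processors maximize the same strongly concave function, inequality (3) gives a short convergence proof.

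For the minimal-norm rule, exactness is a real restriction. The proof of Theorem 4.4 shows that it forces $z_\epsilon=z^*$, which fails, for example, on a disk whose optimizer is not a multiple of $c$. The perturbed rule has no such restriction and sends messages of the same size.

We have not determined whether Assumption 2.2 can be removed from Theorem 4.4 without the extra memory used in Corollary 4.5(ii).

## Appendix

### A. Proofs of Section IV

Throughout, $J$ stands for $J_\epsilon$. Every half-space that occurs in a run contains some $\mathcal Z_i$, so every polyhedron that occurs contains $\mathcal Z$.

**1) Proof of Lemma 4.2.** Let $j=i$ or $(j,i)\in E(t)$. Then $z^{[i]}(t)\in\mathcal B^{[j]}(t)$. Moreover, $p^{[i]}(t+1)$ and $z_\epsilon$ lie in $\mathcal B^{[i]}_{tmp}(t)$. By exactness, $J$ is maximized over these two polyhedra by $p^{[j]}(t)$ and $z^{[i]}(t)$, respectively. So (3) gives

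$$\tfrac\epsilon2\|z^{[i]}(t)-p^{[j]}(t)\|^2\le J(p^{[j]}(t))-J(z^{[i]}(t)), \tag{5}$$

$$\tfrac\epsilon2\|p^{[i]}(t+1)-z^{[i]}(t)\|^2\le J(z^{[i]}(t))-J(p^{[i]}(t+1)), \tag{6}$$

$$\tfrac\epsilon2\|z_\epsilon-z^{[i]}(t)\|^2\le J(z^{[i]}(t))-J(z_\epsilon). \tag{7}$$

Thus $J$ is nonincreasing and bounded below along $p^{[i]}(0),z^{[i]}(0),p^{[i]}(1),z^{[i]}(1),\dots$, and has a limit $\bar J_i$. The points themselves are bounded, because $J$ has bounded superlevel sets.

For a recurrent edge $(j,i)$, inequality (5) gives $\bar J_i\le\bar J_j$. Strong connectivity makes all these limits equal, which is (i). The right sides of (5) and (6) therefore tend to zero, and (ii) follows by the triangle inequality.

Whenever $q=z^{[i]}(t)\notin\mathcal Z_i$, the point $p^{[i]}(t+1)$ satisfies the cut returned at $q$. Hence

$$s(q)\le\|a(q)\|\,\|q-p^{[i]}(t+1)\|.$$

By (6) and Assumption 3.1(i), $s(z^{[i]}(t))\to0$. By (ii), the sequences $p^{[i]}(t)$ and $z^{[i]}(t)$ have the same cluster points, so Assumption 3.1(ii) gives (iii). ∎

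**2) Proof of Lemma 4.3.** Let $\bar z$ be a cluster point of $p^{[1]}(t)$, so that $J(\bar z)=\bar J$. Choose a largest set $S\subset V$ for which there are times $t_k\to\infty$ with $p^{[i]}(t_k)\to\bar z$ for all $i\in S$. It is nonempty. Suppose that $S\ne V$, and let $\tau_k\ge t_k$ be the first time at which an edge enters $S$ from outside. We claim that

$$p^{[i]}(\tau_k)\to\bar z\qquad\text{for all }i\in S. \tag{8}$$

Under Assumption 2.2(b), we have $\tau_k-t_k\le T$, and (8) follows from Lemma 4.2(ii).

Under Assumption 2.2(a), let $\mathcal Z$ contain the ball with center $w_0$ and radius $\rho>0$. Fix $\theta\in(0,1)$ and put $w=(1-\theta)\bar z+\theta w_0$. For each $i\in S$ we have two facts.

- The point $w$ lies in $\mathcal Z_i$, since $\bar z\in\mathcal Z_i$ by Lemma 4.2(iii).
- The point $w$ lies in $\mathcal B^{[i]}(t_k)$ for large $k$. Indeed, by convexity this polyhedron contains the ball of radius $\theta\rho$ about $(1-\theta)p^{[i]}(t_k)+\theta w_0$, and these centers tend to $w$.

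Each half-space stored in $S$ at time $\tau_k$ was either stored in $S$ at time $t_k$ or produced by the oracle of a processor in $S$. Hence $w\in\mathcal B^{[i]}(\tau_k)$ for $i\in S$ and large $k$. By (3) and Lemma 4.2(i),

$$\limsup_{k\to\infty}\ \tfrac\epsilon2\|w-p^{[i]}(\tau_k)\|^2\le J(\bar z)-J(w).$$

As $\theta\to0$, the point $w$ tends to $\bar z$ and the right side tends to zero. This proves (8).

Now pass to a subsequence on which the same edge $(j,i)$, with $j\notin S$ and $i\in S$, is present at every $\tau_k$. By (8) and Lemma 4.2(ii), $p^{[j]}(\tau_k)\to\bar z$ as well. This contradicts the choice of $S$, so $S=V$. ∎

**3) Proof of Theorem 4.4.** In both parts the run is $\epsilon$-exact. The common cluster point $\bar z$ of Lemma 4.3 lies in $\mathcal Z$ by Lemma 4.2(iii). Therefore $\bar J=J(\bar z)\le J(z_\epsilon)$, and (7) gives $z^{[i]}(t)\to z_\epsilon$ for every $i$. This proves (ii).

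With the minimal-norm rule, $z^{[i]}(t)$ also maximizes $c^Tz$ over a superset of $\mathcal Z$, so $c^Tz^{[i]}(t)\ge c^Tz^*$. Its limit $z_\epsilon$ is thus an optimizer of (1), and $z_\epsilon=z^*$ by (4). This proves (i). ∎

### B. Proofs of Section V

**1) Proof of Theorem 5.1.**

*The hypotheses.* The inequality $\sqrt{X^2+y^2}\le X-y$ holds exactly when $X\ge y$ and $Xy\le0$, that is, when $X\ge0\ge y$. Consequently

$$\mathcal Z_1=h^+\cap g_1^-,\qquad \mathcal Z_3=g_1^+\cap h^-,\qquad \mathcal Z_2=\mathcal Z_4=\{|x|\le2,\ y\le0\}.$$

The initial collections are therefore admissible. The feasible set is

$$\mathcal Z=\{|x|\le2,\ y\le-1-|x|\},$$

which has interior points and the unique optimizer $(0,-1)$. Each $f_i$ is convex and globally Lipschitz, and each of its terms is differentiable wherever that term is positive. So the oracles are well defined and have bounded normals. Since $s(q)=\max\{f_i(q),0\}$ is continuous, Assumption 3.1 holds. The ring satisfies Assumptions 2.1 and 2.2(b).

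*The bases.* Call $g^+_\sigma$ and $h^+$ *rising*, call $g^-_\sigma$ and $h^-$ *falling*, and call the $g^\pm_\sigma$ *$g$-cuts*. None of their boundary lines is horizontal. Hence $y$ is bounded above over finitely many of these cuts exactly when both a rising and a falling cut are present. In that case the maximizer is unique, and the bases are exactly the pairs of one rising and one falling cut active at it.

*The invariant.* We prove the following by induction on $t$.

> $(I_t)$: All cuts stored at time $t$ are $g$-cuts, except that processor 1 may store $h^+$ and processor 3 may store $h^-$.

This holds for $t=0$. Assume $(I_t)$. The reflection $x\mapsto-x$ exchanges the roles of processors $1,2$ and $3,4$, so it suffices to treat processors 1 and 2.

Processor 1 hears only from 4, and processor 2 only from 1. Thus $H^{[1]}_{tmp}(t)$ and $H^{[2]}_{tmp}(t)$ consist of finitely many $g$-cuts and possibly $h^+$. For small $\eta>0$, the point $(3/2,\eta)$ satisfies all of them. So both query points have $y>0$.

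The oracle of processor 1 returns only $h^+$ or $g_1^-$. Hence $(I_{t+1})$ holds for processor 1.

Let $q=(x_q,y_q)$ be the query point of processor 2. The collection $B^{[2]}(t)$ contains a rising and a falling $g$-cut. Since $q$ satisfies both and $y_q>0$, we have $|x_q|<2$. Write $(2+x_q,\,y_q)=r(\cos\varphi,\sin\varphi)$ with $r>0$ and $0<\varphi<\pi/2$. At $q$ the first term of $f_2$ is positive and the second is negative. The oracle therefore returns

$$(\cos\varphi-1)(2+x)+(1+\sin\varphi)\,y\le0 .$$

This is the cut $g^+_\sigma$ with $\sigma=(1-\cos\varphi)/(1+\sin\varphi)>0$.

The basis $B^{[2]}_{tmp}(t)$ consists of a rising and a falling cut whose lines pass through $q$. The falling one is a $g$-cut, since $h^-$ is absent. The new cut is rising and is violated at $q$, so its line crosses the falling line strictly to the right of $q$. There the old rising cut holds strictly. This crossing point is thus the optimizer in (S4), and its only basis consists of the new cut and the falling cut. Both are $g$-cuts, so $(I_{t+1})$ holds for processor 2.

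The invariant therefore holds for all $t$. As shown in the induction step, it implies that every query point has $y>0$. ∎

**2) Proof of Proposition 5.2.** For $q$ outside a nonempty compact convex set $C$, let $\pi$ be the projection of $q$ onto $C$. The *deepest cut* for $C$ at $q$ has $a=(q-\pi)/\|q-\pi\|$ and $b=a^T\pi$, so that $s(q)=\operatorname{dist}(q,C)$.

For $k\ge1$ define the trapezoids

$$K_k=\{(x,y):\ |x|\le1,\ 0\le y\le4^{-k}(2+(-1)^kx)\}.$$

They decrease to $[-1,1]\times\{0\}$, and the unique highest point of $K_k$ has $x=(-1)^k$.

*The answers.* Start with $k=1$ and $I_0=[0,1]$. In step $m$, do the following.

1. Choose a closed interval $I_m\subset I_{m-1}$ of positive length at most $2^{-m}$ that avoids the third coordinate of $q_m$. Put $C_m=K_k\times I_m$, so that $q_m\notin C_m$.
2. Return the deepest cut for $C_m$ at $q_m$. If $q_m$ has been queried before, repeat the earlier answer instead.
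3. Let $x_m$ be the first coordinate of the resulting estimate $e_m$. If $(-1)^kx_m>1/2$, increase $k$ by one.

The sets $C_m$ decrease, and the intervals $I_m$ shrink to a point $\alpha$. Put $\mathcal Z=\bigcap_mC_m$. This set is $K_k\times\{\alpha\}$ if $k$ is eventually constant, and $[-1,1]\times\{0\}\times\{\alpha\}$ otherwise. Every answer given is a valid cut for $\mathcal Z$.

At points outside $\mathcal Z$ that are never queried, let the oracle return the deepest cut for $\mathcal Z$. This defines one fixed oracle. Since the algorithm is deterministic, the run constructed above is its run with this oracle.

*The oracle is admissible.* All normals have length one. Fix $M$. Every point $q$ other than $q_1,\dots,q_M$ satisfies $s(q)\ge\operatorname{dist}(q,C_M)$. The exceptional points have $s>0$, so they occur only finitely often in any sequence along which $s\to0$. The limit of such a sequence, if it exists, therefore lies in $C_M$. Since $M$ is arbitrary, Assumption 3.1 holds.

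*The algorithm fails.* If $k$ is eventually constant, then $(-1)^kx_m\le1/2$ for all large $m$, whereas the unique optimizer has $(-1)^kx=1$. Otherwise, each of $x_m>1/2$ and $x_m<-1/2$ occurs infinitely often, and $e_m$ does not converge. ∎
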